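\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\one}{\mathbf{1}}

\title[Limit theorems for empirical Laplacians]{A short proof of the limit theorems for empirical Laplacians on domains with boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dimension reduction by Laplacian eigenmaps relies on approximating a differential operator by a random graph Laplacian
\[
D_{\epsilon,n}f(p)=\frac{1}{n\epsilon^{d+2}}\sum_{j=1}^nK\Bigl(\frac{p-X_j}{\epsilon}\Bigr)\bigl(f(X_j)-f(p)\bigr).
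\]
Akwei, Rogers and Teplyaev proved a law of large numbers and a central limit theorem for these operators with general kernels $K$, and found a curvature term in the limit at boundary points of the sampling domain.

We give a short, self-contained proof. The fluctuations, the bias and the curvature term each come from a change of variables followed by dominated convergence. The argument needs fewer moments of $K$ than the original one, and it corrects the coefficient of the curvature term.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The eigenmaps of Belkin--Niyogi~\cite{BN03} assign coordinates to data points $X_1,\dots,X_n$ by means of the low eigenvectors of a weighted graph on those points. One expects the coordinates to reflect the geometry of the data when the graph Laplacian is close to a differential operator. For i.i.d.\ points $X,X_1,X_2,\dots$ with density $g$ on $S\subset\R^d$, a kernel $K$ and a length scale $\epsilon$, the objects to be understood are
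\begin{equation}\label{eq:D}
D_{\epsilon,n}f(p)=\frac{1}{n\epsilon^{d+2}}\sum_{j=1}^nK\Bigl(\frac{p-X_j}{\epsilon}\Bigr)\bigl(f(X_j)-f(p)\bigr),
\qquad D_\epsilon f(p)=\E D_{\epsilon,n}f(p).
\end{equation}

For the Gaussian kernel on a closed manifold, Belkin--Niyogi~\cite{BN08} proved a law of large numbers (LLN), and Gin\'e--Koltchinskii~\cite{GK06} proved both an LLN and a central limit theorem (CLT). Other radial kernels are treated in~\cite{CL06,HAL07,GNT22}, and quantitative normal approximations on manifolds appear in~\cite{BP26}. Boundary expansions for radial kernels are given in~\cite{CL06,BQWZ12,VBA19}. For the Gaussian kernel they have recently been developed at singular boundary points by Pal--Tewodrose~\cite{PT25} and Brosse--Dalalyan~\cite{BD26}.

Akwei--Rogers--Teplyaev~\cite{ART25} allow kernels that are neither radial nor smooth. Suppose that $f\in C^{2,\theta}$, $g\in C^{1,\theta}$ and $\epsilon_n\to0$, and that $K$ satisfies moment and cancellation conditions. Their main result is that, for an explicit $L$,
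\begin{align}
D_{\epsilon_n,n}f(p)&\xrightarrow{\text{prob}}L
&&\text{if } n\epsilon_n^{d+2}\to\infty,\label{eq:LLN}\\
\sqrt{n\epsilon_n^{d+2}}\,\bigl(D_{\epsilon_n,n}f(p)-L\bigr)&\xrightarrow{\text{dist}}N(0,s^2)
&&\text{if } n\epsilon_n^{d}\to\infty,\ n\epsilon_n^{d+2+2\theta}\to0.\label{eq:CLT}
\end{align}
At an interior point $L=\Delta_Kf(p)$, where $\Delta_K$ is a second order operator determined by $K$ and $g$ \cite[Theorem~2.1 and Corollary~2.12]{ART25}. At a boundary point, where their estimates correspond to $\theta=0$, the limit also involves the tangent cone and the curvature of $\partial S$ \cite[Theorems~4.5 and~4.11]{ART25}. We know of no other proof in this generality.

The aim of this paper is to prove both the interior and the boundary results more simply. There are three simplifications.
\begin{itemize}
\item We do not linearize the random summands. One limit formula for their squares, Lemma~\ref{lem:square}, gives the CLT and also the decay of correlations. It replaces the splitting into linear and remainder sums, Lyapunov's theorem, the fourth moment and interpolation estimates, and the Parseval and Riemann--Lebesgue argument of~\cite{ART25}.
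\item We estimate a single remainder, that of the product $(f-f(p))g$, by a bound valid on all of $S$. This replaces the three separate proofs of \cite[Theorems~2.10, 2.11 and~4.5]{ART25}, together with their localization steps.
\item At the boundary we magnify the normal direction by a map that preserves the distance to $p$. The radial majorant of $K$ then supplies a dominating function at once. There is no comparison of $\partial S$ with an osculating paraboloid, no auxiliary limit in a localization radius, and no weak convergence to a Dirac mass.
\end{itemize}

The tools are classical. Lemma~\ref{lem:square} is a variant of the Bochner lemma used by Parzen~\cite{Par62} for density estimators, and we combine it with the usual characteristic function proof of Lindeberg's theorem \cite[\S27]{Bil95}. Expanding the product of a function and the density is standard, as in~\cite{CL06}. The limiting operators, the tangent cone formulation and the use of latitude as a coordinate come from~\cite{ART25}. Parabolic scaling at a boundary, and the resulting integral of a kernel against the second fundamental form, are familiar from threshold dynamics and nonlocal curvature~\cite{IPS99,CP18}. Our contribution is the arrangement of these ideas that makes the intermediate estimates unnecessary. Beyond calculus and elementary probability we use only dominated convergence and L\'evy's continuity theorem.

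Section~\ref{sec:approx} proves the CLT and the expansion of $D_\epsilon f(p)$, and deduces \eqref{eq:LLN} and~\eqref{eq:CLT}. Section~\ref{sec:corr} treats correlations. Section~\ref{sec:bdy} computes the boundary limit, and the proof is complete with Theorem~\ref{thm:curv}. The curvature term there has a factor $g(p)/2$ that is absent from the printed formula in~\cite{ART25}; Remark~\ref{rem:example} confirms the factor by an exact computation. As supplements we prove a boundary rate, which gives \eqref{eq:CLT} on $\partial S$ with $\theta>0$, and explain why a side result on cusps, \cite[Corollary~4.10]{ART25}, needs a further hypothesis.

\section{Approximating the Laplacian}\label{sec:approx}

All sets and functions are Borel, $p\in S$, and the density $g$ is bounded. Continuity and Taylor expansions at $p$ are understood along $S$. The kernel $K:\R^d\to\R$ may depend on $p$, and $C$ denotes a constant that may change from line to line. We put $S_\epsilon=(S-p)/\epsilon$ and assume, as in~\cite{ART25}, that there is a set $\A$, the tangent cone, with
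\[
\one_{S_\epsilon}\to\one_{\A}\quad\text{almost everywhere as }\epsilon\to0.
\]
At an interior point $\A=\R^d$. We write $a=\nabla f(p)$. In proofs concerning a single point we normalize $p=0$ and $f(p)=0$.

\begin{theorem}\label{thm:clt}
Let $g$ be continuous at $p$ and $f$ differentiable at $p$. Suppose that for some $m\ge1$
\begin{equation}\label{eq:growth}
|f(p+x)-f(p)|\le C(|x|+|x|^m)\ \text{ on } S-p,
\qquad \int K(t)^2(|t|+|t|^m)^2\,dt<\infty.
\end{equation}
If $\epsilon_n\to0$ and $n\epsilon_n^d\to\infty$, then
\[
Z_n(p):=\sqrt{n\epsilon_n^{d+2}}\,\bigl(D_{\epsilon_n,n}f(p)-D_{\epsilon_n}f(p)\bigr)\xrightarrow{\text{\rm dist}}N(0,s^2),
\]
where $s^2=g(p)\int_{\A}K(-t)^2(a\cdot t)^2\,dt$.
\end{theorem}

This contains \cite[Theorem~2.1]{ART25}. There $f\in C^2(\R^d)$ has bounded second derivatives, so we may take $m=2$. (That bound is implicit in the statement and is used in \cite[Lemma~2.6]{ART25}; with no growth restriction $D_\epsilon f(p)$ need not exist.) The kernel there satisfies $\int(|t|+|t|^4)(|K|+K^4)\,dt<\infty$, which implies our condition because $u^2\le u+u^4$ for $u\geq0$. For bounded $f$ we may take $m=1$, and then only $\int K^2|t|^2\,dt<\infty$ is required.

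Write $\epsilon=\epsilon_n$ and
\[
\eta_n=\epsilon^{-(d+2)/2}K\Bigl(\frac{p-X}{\epsilon}\Bigr)\bigl(f(X)-f(p)\bigr),
\]
so that $Z_n(p)$ is a sum of $n$ independent copies of $(\eta_n-\E\eta_n)/\sqrt n$.

\begin{lemma}\label{lem:square}
Under the hypotheses of Theorem~\ref{thm:clt}, if $w:\R^d\times\R\to\mathbb C$ is bounded, and continuous at $(p,0)$, then
\begin{equation}\label{eq:square}
\E\bigl[\eta_n^2\,w(X,\eta_n/\sqrt n)\bigr]\to s^2\,w(p,0).
\end{equation}
In particular, with $\|\cdot\|_2$ the norm of $L^2(\mathbb P)$, for every $\delta>0$
\begin{equation}\label{eq:conc}
\|\eta_n\|_2\to s,\qquad \|\eta_n\one_{|X-p|\ge\delta}\|_2\to0,\qquad \E\eta_n\to0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi_\epsilon(t)=K(-t)f(\epsilon t)/\epsilon$. Substituting $X=\epsilon t$ turns the expectation into
\[
\int_{S_\epsilon}\phi_\epsilon(t)^2\,w\Bigl(\epsilon t,\frac{\phi_\epsilon(t)}{\sqrt{n\epsilon^d}}\Bigr)\,g(\epsilon t)\,dt.
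\]
For a.e.\ $t\in\A$ we have $\phi_\epsilon(t)\to K(-t)\,a\cdot t$. For $\epsilon\le1$ we have $|\phi_\epsilon(t)|\le C|K(-t)|(|t|+|t|^m)$, which is square integrable. Dominated convergence gives~\eqref{eq:square}.

The choices $w=1$ and $w(x,y)=\one_{|x|\ge\delta}$ give the first two limits in~\eqref{eq:conc}. For the third, let $n\to\infty$ and then $\delta\to0$ in
\[
|\E\eta_n|\le\|\eta_n\|_2\,\mathbb P(|X|<\delta)^{1/2}+\|\eta_n\one_{|X|\ge\delta}\|_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Write $e^{iy}=1+iy-\frac12y^2v(y)$, where $v$ is bounded and continuous and $v(0)=1$. Fix $\xi\in\R$. By~\eqref{eq:square} with $w(x,y)=v(\xi y)$,
\[
\E e^{i\xi\eta_n/\sqrt n}=1+z_n,\qquad z_n=\frac{i\xi\,\E\eta_n}{\sqrt n}-\frac{\xi^2s^2+o(1)}{2n}.
\]
Since $\E\eta_n\to0$ we have $nz_n^2\to0$, and so $n\log(1+z_n)=nz_n+o(1)$. Hence
\[
\E e^{i\xi Z_n(p)}=e^{-i\xi\sqrt n\,\E\eta_n}(1+z_n)^n\to e^{-\xi^2s^2/2}.
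\]
By L\'evy's theorem \cite[Theorem~26.3]{Bil95}, pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution.
\end{proof}

We turn to the mean $D_\epsilon f(p)$. Let $0\le\theta\le1$. \emph{When $\theta=0$, every $O$ term whose exponent involves $\theta$ is to be read as the corresponding $o$ term.}

\begin{definition}\label{def:lap}
Condition $(\mathrm H_\theta)$ holds if $f$ is bounded, $\int|K(t)|(|t|^2+|t|^{2+\theta})\,dt<\infty$, and as $x\to0$
\begin{align*}
f(p+x)&=f(p)+a\cdot x+\tfrac12x^T\nabla^2f(p)x+O(|x|^{2+\theta}),\\
g(p+x)&=g(p)+\nabla g(p)\cdot x+O(|x|^{1+\theta}).
\end{align*}
In that case we set, for $E\subset\R^d$,
\[
Q(t)=(a\cdot t)(\nabla g(p)\cdot t)+\tfrac12g(p)\,t^T\nabla^2f(p)t,
\qquad \Delta_{K,E}f(p)=\int_EK(-t)Q(t)\,dt,
\]
and we abbreviate $\Delta_{K,\R^d}$ to $\Delta_K$.
\end{definition}

The operators $\Delta_K$ and $\Delta_{K,\A}$ are those of~\cite{ART25}. The two expansions are Taylor's formula for the functions considered there, which have bounded $C^{2,\theta}$ and $C^{1,\theta}$ norms. For a fixed $\rho\in(0,\infty]$ put
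\begin{equation}\label{eq:M}
M_\epsilon=\frac1\epsilon\int_{S_\epsilon\cap B(0,\rho/\epsilon)}K(-t)\,a\cdot t\,dt.
\end{equation}
A hypothesis on the value of an integral is understood to include its absolute convergence.

\begin{theorem}\label{thm:bias}
Assume $(\mathrm H_\theta)$. If \eqref{eq:M} converges absolutely, then as $\epsilon\to0$
\begin{equation}\label{eq:bias}
D_\epsilon f(p)=g(p)M_\epsilon+\Delta_{K,S_\epsilon}f(p)+O(\epsilon^\theta).
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] if $M_\epsilon\to M$, then $D_\epsilon f(p)\to\Delta_{K,\A}f(p)+g(p)M$;
\item[(b)] if $p$ is interior to $S$ and $\int_{\R^d}K(-t)\,a\cdot t\,dt=0$, then $D_\epsilon f(p)=\Delta_Kf(p)+O(\epsilon^\theta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define $R$ on $S$ by
\[
f(x)g(x)=g(0)(a\cdot x)\one_{|x|<\rho}+Q(x)+R(x).
\]
Multiplying the expansions of $f$ and $g$ gives $R(x)=O(|x|^{2+\theta})$ as $x\to0$. Outside a neighborhood of $0$, each of the other three terms is bounded by $C|x|^2$. Therefore $|R(x)|\le C|x|^{2+\theta}$ on all of $S$. Now
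\begin{align*}
D_\epsilon f(0)&=\epsilon^{-2}\int_{S_\epsilon}K(-t)f(\epsilon t)g(\epsilon t)\,dt\\
&=g(0)M_\epsilon+\Delta_{K,S_\epsilon}f(0)+\int_{S_\epsilon}K(-t)\,\epsilon^{-2}R(\epsilon t)\,dt.
\end{align*}
The last integrand is bounded by $C\epsilon^\theta|K(-t)||t|^{2+\theta}$ and tends to zero pointwise. This proves~\eqref{eq:bias}, directly if $\theta>0$ and by dominated convergence if $\theta=0$.

Part (a) follows because $K(-t)Q(t)$ is integrable and $\one_{S_\epsilon}\to\one_\A$ a.e. For (b), extend $f$ and $g$ by zero, which preserves $(\mathrm H_\theta)$. Then apply~\eqref{eq:bias} with $S=\R^d$ and $\rho=\infty$, so that $M_\epsilon=0$.
\end{proof}

Part (a) with $M=0$ is \cite[Theorem~4.5]{ART25}. Part (b) contains \cite[Theorems~2.10 and~2.11, Corollary~4.6]{ART25}, without the moment of order $3+\theta$ used in Theorem~2.11 there.

\begin{cor}\label{cor:main}
Let $f$, $g$ and $K$ be as in Theorem~\ref{thm:clt}, let $\epsilon_n\to0$, and suppose $D_\epsilon f(p)=L+O(\epsilon^\theta)$. Then \eqref{eq:LLN} and~\eqref{eq:CLT} hold. When $\theta=0$, the last condition in~\eqref{eq:CLT} may be relaxed to $\sup_nn\epsilon_n^{d+2}<\infty$. In the setting of Theorem~\ref{thm:bias}(b), these conclusions hold with $L=\Delta_Kf(p)$.
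\end{cor}

\begin{proof}
With $b_n=(n\epsilon_n^{d+2})^{1/2}$ we have
\[
b_n\bigl(D_{\epsilon_n,n}f(p)-L\bigr)=Z_n(p)+b_n\,O(\epsilon_n^\theta).
\]
Under the conditions for the CLT the last term, which is deterministic, tends to zero. If instead $b_n\to\infty$, then $n\epsilon_n^d\to\infty$, so $Z_n(p)$ is tight, and dividing by $b_n$ gives the LLN.
\end{proof}

\section{Correlations at distinct points}\label{sec:corr}

By~\eqref{eq:conc}, the variables attached to different points concentrate on disjoint events. This gives \cite[Theorem~3.1]{ART25}.

\begin{theorem}
If the hypotheses of Theorem~\ref{thm:clt} hold at two points $p\ne p'$, then $\E Z_n(p)Z_n(p')\to0$.
\end{theorem}

\begin{proof}
Let $\eta_n'$ be the analogue of $\eta_n$ at $p'$. By independence of the sample points, $\E Z_n(p)Z_n(p')=\E\eta_n\eta_n'-\E\eta_n\,\E\eta_n'$. Every point is at distance at least $\delta=|p-p'|/2$ from $p$ or from $p'$, so
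\[
\E|\eta_n\eta_n'|\le\|\eta_n\one_{|X-p|\ge\delta}\|_2\,\|\eta_n'\|_2+\|\eta_n\|_2\,\|\eta_n'\one_{|X-p'|\ge\delta}\|_2.
\]
Now apply~\eqref{eq:conc}.
\end{proof}

\section{Sample points on domains with curved boundary}\label{sec:bdy}

By Theorem~\ref{thm:bias}(a), all that remains at a point $p\in\partial S$ is to find the limit of $M_\epsilon$. We take $\rho=\infty$.

Choose orthonormal coordinates $\R^d=\R^{d-1}\times\R$ centered at $p$, and write $a=(a',a_d)$. We assume that, near $0$, the set $S$ is the region above the graph of a function
\begin{equation}\label{eq:graph}
\gamma(x)=q(x)+o(|x|^2),\qquad q(x)=\tfrac12x^THx.
\end{equation}
Points of the graph may or may not belong to $S$. A $C^2$ boundary has this form, with $H$ the Hessian of $\gamma$ at $0$. The tangent cone is $\A=\{t_d>0\}$. Our assumptions on the kernel are those of~\cite{ART25}:
\begin{equation}\label{eq:kernel}
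|K(t)|\le h(|t|),\qquad\int_0^\infty h(r)r^{d+1}\,dr<\infty,\qquad\int_\A K(-t)\,a\cdot t\,dt=0.
\end{equation}
The last of these gives
\begin{equation}\label{eq:Mdiff}
M_\epsilon=\frac1\epsilon\int_{\R^d}\bigl(\one_S(\epsilon t)-\one_\A(t)\bigr)K(-t)\,a\cdot t\,dt.
\end{equation}
If $d=1$, the integrand vanishes on an interval $|t|<c/\epsilon$. Hence $|M_\epsilon|\le C\int_{|t|\ge c/\epsilon}|K(t)|t^2\,dt\to0$, and there is no curvature term. From now on $d\ge2$.

The integrand in~\eqref{eq:Mdiff} lives in a thin layer around the tangent plane. This suggests the substitution $t=(x,\epsilon y)$, but that changes $|t|$, and $h$ need not be monotone. We therefore travel the distance $\epsilon y$ from $(x,0)$ along a meridian of the sphere through that point. For $x\neq0$ set
\[
T_\epsilon(x,y)=(x\cos\alpha,\ |x|\sin\alpha),\qquad\alpha=\frac{\epsilon y}{|x|}.
\]
Then $|T_\epsilon(x,y)|=|x|$, so $|K(-T_\epsilon(x,y))|\le h(|x|)$ for every $\epsilon$ and $y$.

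\begin{lemma}\label{lem:bdy}
If \eqref{eq:graph} and~\eqref{eq:kernel} hold, then \eqref{eq:M} converges absolutely, and
\begin{equation}\label{eq:layer}
M_\epsilon=-\int_{\R^{d-1}}(a'\cdot x)\int_0^{q(x)}K(-T_\epsilon(x,y))\,dy\,dx+o(1).
\end{equation}
\end{lemma}

\begin{proof}
The map $T_\epsilon$ takes $\{x\neq0,\ |\alpha|<\pi/2\}$ bijectively onto the complement of the vertical axis. Writing $x=r\sigma$ with $|\sigma|=1$, we have $dx=r^{d-2}dr\,d\sigma$, and spherical coordinates give
\[
dt=r^{d-1}\cos^{d-2}\alpha\,d\alpha\,dr\,d\sigma=\epsilon\cos^{d-2}\alpha\,dy\,dx.
\]
So \eqref{eq:Mdiff} becomes $M_\epsilon=\iint K(-T_\epsilon)F_\epsilon\,dy\,dx$, where
\[
F_\epsilon(x,y)=\bigl(\one_S(\epsilon T_\epsilon)-\one_{y>0}\bigr)\,(a\cdot T_\epsilon)\,\cos^{d-2}\alpha\;\one_{|\alpha|<\pi/2}.
\]

\emph{Pointwise limit.} Fix $(x,y)$. Then $\alpha\to0$ and $T_\epsilon\to(x,0)$, and the height of $\epsilon T_\epsilon$ above the graph is
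\begin{equation}\label{eq:height}
\epsilon|x|\sin\alpha-\gamma(\epsilon x\cos\alpha)=\epsilon^2\bigl(y-q(x)+o(1)\bigr).
\end{equation}
Hence $F_\epsilon\to F:=(\one_{y>q(x)}-\one_{y>0})\,a'\cdot x$ whenever $y\ne q(x)$.

\emph{Domination.} Every $z=(z',z_d)$ in the symmetric difference $S\triangle\A$ satisfies $|z_d|\le C|z|^2$. Near $0$ this holds because $|z_d|\le|\gamma(z')|$, and elsewhere because $|z|$ is bounded below. If $F_\epsilon(x,y)\ne0$, we may take $z=\epsilon T_\epsilon$ and obtain $\frac2\pi|\alpha|\le|\sin\alpha|\le C\epsilon|x|$. Thus all the $F_\epsilon$ vanish outside a fixed set $W=\{|y|\le C_0|x|^2\}$, and
\[
h(|x|)\,|F_\epsilon|\le|a|\,|x|\,h(|x|)\,\one_W.
\]
The integral of the right side is a multiple of $\int_0^\infty h(r)r^{d+1}dr$, which is finite.

This proves absolute convergence, and dominated convergence gives $\iint h(|x|)|F_\epsilon-F|\,dy\,dx\to0$. Therefore $M_\epsilon=\iint K(-T_\epsilon)F\,dy\,dx+o(1)$, which is~\eqref{eq:layer}.
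\end{proof}

No continuity of $K$ has been used, so we recover \cite[Corollaries~4.8 and~4.9]{ART25}. We take the symmetry hypothesis in the form used in the proof given there.

\begin{cor}\label{cor:sym}
Assume $(\mathrm H_0)$, \eqref{eq:graph} and~\eqref{eq:kernel}. If $H=0$, or if $K(-x,y)=K(x,y)$ for all $x$ and $y$, then $D_\epsilon f(p)\to\Delta_{K,\A}f(p)$.
\end{cor}

\begin{proof}
The inner integral in~\eqref{eq:layer} is zero in the first case and even in $x$ in the second. Hence $M_\epsilon\to0$, and Theorem~\ref{thm:bias}(a) applies.
\end{proof}

We now obtain the main boundary result, \cite[Theorem~4.11]{ART25}, with its coefficient corrected.

\begin{theorem}\label{thm:curv}
Assume $(\mathrm H_0)$, \eqref{eq:graph} and~\eqref{eq:kernel}, and let $K$ be continuous. Then $D_\epsilon f(p)$ converges as $\epsilon\to0$ to
\begin{equation}\label{eq:L}
L=\Delta_{K,\A}f(p)-\frac{g(p)}2\int_{\R^{d-1}}K(-x,0)\,(a'\cdot x)\,(x^THx)\,dx.
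\end{equation}
If also $\int K^2|t|^2\,dt<\infty$, then the LLN and CLT of Corollary~\ref{cor:main} hold with this $L$ and $\theta=0$.
\end{theorem}

\begin{proof}
The inner integral in~\eqref{eq:layer} tends to $q(x)K(-x,0)$ and is bounded by $|q(x)|h(|x|)$. Dominated convergence and Theorem~\ref{thm:bias}(a) give~\eqref{eq:L}. Since $f$ is bounded and differentiable at $p$, the additional assumption gives~\eqref{eq:growth} with $m=1$, so Corollary~\ref{cor:main} applies.
\end{proof}

This completes the proof of the main results. The rest of the section is supplementary.

\begin{remark}\label{rem:example}
Let $d=2$, $p=0$ and $S=\{t_2\ge|t_1|^{2+\beta}\}$, where $0\le\beta<1$. Near $0$ let $f(t)=t_1$ and let $g$ be a positive constant, so that $Q=0$. Take $K(-t)=k(t_1)l(t_2)$, where $k$ and $l$ are smooth and compactly supported, $l=1$ near $0$, and
\[
\int xk(x)\,dx=0,\qquad c_\beta:=\int x|x|^{2+\beta}k(x)\,dx\ne0.
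\]
Then \eqref{eq:kernel} holds, and for small $\epsilon$
\[
D_\epsilon f(0)=\frac{g(0)}\epsilon\int xk(x)\int_{\epsilon^{1+\beta}|x|^{2+\beta}}^\infty l(y)\,dy\,dx=-g(0)\,c_\beta\,\epsilon^\beta.
\]
For $\beta=0$ we have $H=2$, and the value $-g(0)c_0$ agrees with~\eqref{eq:L}. The formula printed in \cite[Theorem~4.11]{ART25} gives $-2c_0$. For $0<\beta<1$ the boundary is $C^2$ and the bias has exact order $\epsilon^\beta$. So smoothness of $f$, $g$ and $K$ does not by itself give \eqref{eq:CLT} with any $\theta>0$ on a general $C^2$ boundary.
\end{remark}

With H\"older assumptions on the boundary and on the angular dependence of $K$, the same substitution gives a rate. The angular assumption below is automatic for radial kernels.

\begin{prop}\label{prop:rate}
Let $0<\theta\le1$. Assume $(\mathrm H_\theta)$, \eqref{eq:kernel}, and \eqref{eq:graph} with error $O(|x|^{2+\theta})$. Suppose that $\int_0^\infty h(r)r^{d+1+\theta}dr<\infty$, and that $|K(r\sigma)-K(r\sigma')|\le h(r)|\sigma-\sigma'|^\theta$ for all $r>0$ and unit vectors $\sigma,\sigma'$. Then $D_\epsilon f(p)=L+O(\epsilon^\theta)$, with $L$ as in~\eqref{eq:L}. In particular \eqref{eq:CLT} holds if $\int K^2|t|^2\,dt<\infty$.
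\end{prop}

\begin{proof}
Use the notation of the proof of Lemma~\ref{lem:bdy}, and put $\delta=\epsilon|x|$. We claim that
\begin{equation}\label{eq:slice}
\int_\R\bigl|K(-T_\epsilon)F_\epsilon-K(-x,0)F\bigr|\,dy\le C\delta^\theta|x|^3h(|x|).
\end{equation}
Fix a small $c>0$. For $\delta\ge c$ the claim follows from the domination already proved. For $\delta<c$ and $(x,y)\in W$ we have $|\alpha|\le C_0\delta<\pi/2$, and the term $o(1)$ in~\eqref{eq:height} is $O(\delta^\theta|x|^2)$. Thus $\one_S(\epsilon T_\epsilon)$ and $\one_{y>q(x)}$ differ only on a set of $y$ of length $O(\delta^\theta|x|^2)$. The remaining factor $K(-T_\epsilon)(a\cdot T_\epsilon)\cos^{d-2}\alpha$ is bounded by $|a||x|h(|x|)$, and differs from $K(-x,0)\,a'\cdot x$ by $O(\delta^\theta|x|h(|x|))$. This proves~\eqref{eq:slice}.

Integrating in $x$ gives $g(p)M_\epsilon=L-\Delta_{K,\A}f(p)+O(\epsilon^\theta)$. In the coordinates $(x,y)$ the set $S_\epsilon\triangle\A$ lies in $\{\epsilon|y|\le C|x|\min(\delta,1)\}$, so
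\[
|\Delta_{K,S_\epsilon}f(p)-\Delta_{K,\A}f(p)|\le C\int_{\R^{d-1}}\min(\delta,1)\,|x|^3h(|x|)\,dx=O(\epsilon^\theta).
\]
Now apply \eqref{eq:bias} and Corollary~\ref{cor:main}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:bias} also covers symmetric singular points, where \eqref{eq:graph} fails. Suppose that $K$, and $S$ near $p=0$, are invariant under $(x,y)\mapsto(-x,y)$, and that $|K(t)||t|$ is integrable. If $a_d=0$, then $M_\epsilon=0$ by oddness when $\rho$ is small, so $D_\epsilon f(p)\to\Delta_{K,\A}f(p)$ under $(\mathrm H_0)$. The cancellation condition in~\eqref{eq:kernel} forces $a_d=0$ provided $\int_\A K(-t)t_d\,dt\ne0$. This proves \cite[Corollary~4.10]{ART25} under that proviso.

Some such proviso is necessary. Take the cusp $S=\{t_2\ge|t_1|^{1/2}\}\subset\R^2$, with $f(t)=t_2$ and $g$ a positive constant near $0$. Let $K\ge0$ be nonzero, continuous, radial and compactly supported. Then $\A$ is null, so the cancellation condition holds and $\Delta_{K,\A}f(0)=0$. However, for small $\epsilon$,
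\[
D_\epsilon f(0)=\frac{g(0)}{\epsilon}\int_0^\infty y\int_{-\epsilon y^2}^{\epsilon y^2}K(x,y)\,dx\,dy\longrightarrow2g(0)\int_0^\infty y^3K(0,y)\,dy>0.
\]
\end{remark}

\begin{thebibliography}{BQWZ12}

\bibitem[ART25]{ART25}
Bernard Akwei, Luke G. Rogers, and Alexander Teplyaev.
\newblock Distributional convergence of the empirical Laplacians with integral kernels on domains with boundaries.
\newblock {\em arXiv:2503.05633}, 2025.

\bibitem[BD26]{BD26}
Nicolas Brosse and Arnak S. Dalalyan.
\newblock Boundary-layer asymptotics for Gaussian-smoothed singular measures.
\newblock {\em arXiv:2607.04514}, 2026.

\bibitem[Bil95]{Bil95}
Patrick Billingsley.
\newblock {\em Probability and Measure}.
\newblock Wiley, third edition, 1995.

\bibitem[BN03]{BN03}
Mikhail Belkin and Partha Niyogi.
\newblock Laplacian eigenmaps for dimensionality reduction and data representation.
\newblock {\em Neural Computation}, 15(6):1373--1396, 2003.

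\bibitem[BN08]{BN08}
Mikhail Belkin and Partha Niyogi.
\newblock Towards a theoretical foundation for Laplacian-based manifold methods.
\newblock {\em Journal of Computer and System Sciences}, 74(8):1289--1308, 2008.

\bibitem[BP26]{BP26}
Eunseong Bae and Wolfgang Polonik.
\newblock Kernel smoothing on manifolds.
\newblock {\em arXiv:2601.16777}, 2026.

\bibitem[BQWZ12]{BQWZ12}
Mikhail Belkin, Qichao Que, Yusu Wang, and Xueyuan Zhou.
\newblock Toward understanding complex spaces: graph Laplacians on manifolds with singularities and boundaries.
\newblock {\em arXiv:1211.6727}, 2012.

\bibitem[CL06]{CL06}
Ronald R. Coifman and St\'ephane Lafon.
\newblock Diffusion maps.
\newblock {\em Applied and Computational Harmonic Analysis}, 21(1):5--30, 2006.

\bibitem[CP18]{CP18}
Annalisa Cesaroni and Valerio Pagliari.
\newblock Convergence of nonlocal geometric flows to anisotropic mean curvature motion.
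\newblock {\em arXiv:1811.01732}, 2018.

\bibitem[GK06]{GK06}
Evarist Gin\'e and Vladimir Koltchinskii.
\newblock Empirical graph Laplacian approximation of Laplace--Beltrami operators: large sample results.
\newblock {\em IMS Lecture Notes--Monograph Series}, 51:238--259, 2006.

\bibitem[GNT22]{GNT22}
H\'el\`ene Gu\'erin, Dinh-Toan Nguyen, and Viet-Chi Tran.
\newblock Strong uniform convergence of Laplacians of random geometric and directed kNN graphs on compact manifolds.
\newblock {\em arXiv:2212.10287}, 2022.

\bibitem[HAL07]{HAL07}
Matthias Hein, Jean-Yves Audibert, and Ulrike von Luxburg.
\newblock Graph Laplacians and their convergence on random neighborhood graphs.
\newblock {\em Journal of Machine Learning Research}, 8:1325--1368, 2007.

\bibitem[IPS99]{IPS99}
Hitoshi Ishii, Gabriel E. Pires, and Panagiotis E. Souganidis.
\newblock Threshold dynamics type approximation schemes for propagating fronts.
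\newblock {\em Journal of the Mathematical Society of Japan}, 51(2):267--308, 1999.

\bibitem[Par62]{Par62}
Emanuel Parzen.
\newblock On estimation of a probability density function and mode.
\newblock {\em Annals of Mathematical Statistics}, 33(3):1065--1076, 1962.

\bibitem[PT25]{PT25}
Susovan Pal and David Tewodrose.
\newblock Manifolds with kinks and the asymptotic behavior of the graph Laplacian operator with Gaussian kernel.
\newblock {\em arXiv:2507.07751}, 2025.

\bibitem[VBA19]{VBA19}
Ryan Vaughn, Tyrus Berry, and Harbir Antil.
\newblock Diffusion maps for embedded manifolds with boundary with applications to PDEs.
\newblock {\em arXiv:1912.01391}, 2019.

\end{thebibliography}
\end{document}
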